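\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\title{Hebbian learning of covering spaces: a topological perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\R{\mathbb{R}}
\def\I{\mathcal{I}}
\def\U{\mathcal{U}}
\def\V{\mathcal{V}}
\def\one{\mathbf{1}}
\def\eps{\epsilon}
\def\hO{\widehat{\Omega}}
\def\hd{\hat d}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\maketitle

\paragraph{Abstract:}
We ask whether a Hopfield network with Hebbian recurrent connections can stably encode a geometry other than that of its inputs. We study the averaged system of Galtier, Faugeras and Bressloff for large networks and at any coupling strength. First, we show that stability bounds the mean susceptibility of the neurons. Second, we prove that the space encoded by the weights always has the dimension of the input space. When both are closed connected manifolds and the neurons are evenly spread, the first is a finite covering of the second. The covering has one sheet if learning starts from rest. Finally, we prove the converse: with suitable flat-topped tuning curves, every finite covering of every closed input manifold is encoded by an exponentially stable equilibrium, and it persists in the unaveraged network. Thus the fundamental group of the inputs determines exactly which manifolds can be learned. For instance, a network that only sees a Klein bottle can encode a torus, and one that only sees rotations of space can encode the $3$-sphere.

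\section{Introduction}
Recurrent connections shaped by correlated activity are often read as a map of the stimulus space, in which strongly connected neurons lie close together. For a Hopfield network with Hebbian learning and weight decay, \cite{DH} found an energy function when the input is constant. \cite{GFB} extended it to many inputs by averaging. They then converted the equilibrium weights into distances between neurons, and observed numerically that planar inputs give a plane and toroidal inputs give a torus. They put forward, without proof, the hypothesis that the space of the neurons reflects the geometry of the inputs.

Later analyses of such networks have mostly dealt with the number and stability of the equilibria. \cite{CBR} give conditions for contraction, \cite{GCC} study the bifurcations by which uniqueness is lost, and \cite{CA} count stable states in the presence of random static couplings. Closer to our subject, \cite{PC} constrain the activity manifold of a recurrent network by its input manifold, and \cite{YPCZ} show that small steps of a permutation-equivariant learning rule deform the set of neurons in a bi-Lipschitz way. Arguments of this kind follow the dynamics over a finite time. They do not tell us which shapes can occur at the equilibria of a strongly coupled network, where two neurons with the same input may respond quite differently.

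In this paper, we ask which manifolds a stable connectivity can encode, given the manifold of inputs. The answer is: its finite covering spaces, and no others (corollary \ref{cor}). The precise statement requires the neurons to be evenly spread over the encoded manifold, so that a vanishing fraction of them cannot decide its topology. It requires no weak coupling, no symmetry and no uniform rate of stability. Three properties of the model are responsible. Analyticity of the sigmoid excludes extra dimensions, the collective feedback of learning excludes folds, and positivity of the rates excludes branch points. We also prove a form of the hypothesis of \cite{GFB}, at every coupling strength, for networks that start from rest. To our knowledge neither direction of the classification has been considered before.

Several of our tools have precedents. The equilibrium equation is a bipartite analogue of the mean-field equation for exponential random graphs, whose solutions are approximately block matrices \cite{EG}. Our compactness step is of the same kind, and the metric space of the rows of a kernel is studied in \cite{LS}. Compactness alone does not control dimension, as an example will show. The use of analyticity to rule out ordered arcs of equilibria comes from the theory of monotone systems (see \cite{JY,HS}); we need a version that is uniform in the number of variables. Controlling the zeros of a regular function by integrating its reciprocal is a device used in elasticity by \cite{HK}.

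Section \ref{model} sets up the model and defines the learned space. Section \ref{stab} draws the consequences of stability. In section \ref{topo} we show that learned manifolds are coverings, and in section \ref{real} that all finite coverings occur. Section \ref{disc} discusses the limits of these results. The proofs are in the appendix.

\section{Model}\label{model}
\subsection{Network and learning rule}
There are $N$ neurons and $M$ inputs, the columns of a matrix $\I\in\R^{N\times M}$. After a change of units, the sigmoid of \cite{GFB} is $s(v)=1/(1+e^{\phi-v})$. We write $S$ for its entrywise action. The potentials $V$ and weights $W$ obey
\[
\Sigma:\qquad \dot V=-V+WS(V)+I(t),\qquad \dot W=\eps\big(S(V)S(V)^\top-\mu W\big),
\]
where $\eps,\mu>0$ and $I(t)$ runs cyclically through the columns of $\I$, holding each for a time $T/M$. The averaged system has one column of potentials per input:
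\[
\Sigma':\qquad \dot\V=-\V+W\U+\I,\qquad \dot W=\eps\Big(\frac1M\U\U^\top-\mu W\Big),\qquad \U=S(\V).
\]
We call $g=N/\mu$ the \emph{coupling}. It bounds the total synaptic weight onto a neuron at equilibrium. In terms of the recurrent input $R=\V-\I$, the equilibria of $\Sigma'$ are the fixed points of the order-preserving map
\begin{equation}\label{Phi}
\Phi(R)=\frac{g}{NM}\,\U\U^\top\U,\qquad \U=S(\I+R).
\end{equation}
We assume $|\I_{ia}|\le A$. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on $\phi$, $g$ and $A$, and never on $N$ or $M$.

\subsection{Input space and learned space}
At an equilibrium, the inputs and the weights each define a pseudometric on the neurons:
\[
d_I(i,j)^2=\frac1M\sum_a(\I_{ia}-\I_{ja})^2,\qquad d_W(i,j)^2=\mu\,(W_{ii}+W_{jj}-2W_{ij}).
\]
The \emph{excitation} of neuron $i$ is $e_i=\mu W_{ii}$. \cite{GFB} use a dissimilarity proportional to $\log(W_{\max}/W_{ij})$, and obtain a convolutional network when all the $e_i$ have a common value $e$. In that case the logarithm equals $-\log(1-d_W^2/2e)$, an increasing function of $d_W$, so it defines the same topology.

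Consider a sequence of networks at equilibrium, indexed by $k$, with the same $\phi$, $g$ and $A$. We assume that $d_I$ converges in the Gromov--Hausdorff sense to a compact metric space $X$, the \emph{input space}. That is, there are maps $\iota_k$ from the neurons to $X$ whose images become dense and for which
\[
\max_{i,j}\big|d_X(\iota_k i,\iota_k j)-d_I(i,j)\big|\to0 .
\]
A compact metric space $Y$ is a \emph{learned space} if, along a subsequence, there are maps $q_k$ into $Y$ with the same properties for $d_W$.

By the Arzel\`a--Ascoli argument, uniformly bounded functions of the neurons that are uniformly Lipschitz for $d_W$ converge, along a further subsequence, to a Lipschitz function on $Y$. We always pass to such subsequences. The excitations thus give a function $e$ on $Y$. Since $d_I\le Kd_W$ (see (\ref{basic})), the maps $\iota_k$ give a Lipschitz surjection
\[
\pi:Y\to X,
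\]
which sends a neuron to its input. The empirical measures of the points $q_k i$ likewise converge to a probability measure $\nu$ on $Y$. If $Y$ is an $n$-manifold, we call it \emph{evenly populated} when $\nu(B(y,\xi))\ge b\,\xi^n$ for some $b>0$, all $y\in Y$ and all $\xi\in(0,1)$.

The main example is the one in \cite{GFB}. Let $(\Omega,d)$ be a closed connected Riemannian manifold of dimension $n\geq1$, where closed means compact without boundary. Let $f\geq0$ be continuous and strictly decreasing, and set
\begin{equation}\label{inputs}
\I_{ia}=f\big(d(y_i,z_a)\big).
\end{equation}
We take both families of labels $y_i$ and $z_a$ to be \emph{equidistributed}: their empirical measures converge to the normalized volume. Then $X$ is $\Omega$ with the metric $\|f(d(y,\cdot))-f(d(y',\cdot))\|_{L^2}$, which induces the usual topology.

\section{Stability}\label{stab}
\subsection{A spectral criterion}
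We call an equilibrium \emph{stable} if the Jacobian of $\Sigma'$ has no eigenvalue with positive real part. This includes all Liapunov stable equilibria.

\begin{lem}\label{crit}
For every $\eps>0$, an equilibrium is stable if and only if the spectral radius of the derivative $\Phi'(R)$ is at most $1$. It is exponentially stable if that radius is less than $1$.
\end{lem}
\begin{proof}See appendix \ref{A1}.\end{proof}

\subsection{Susceptibility of the neurons}
For $w\in\mathbb C^M$, put $\langle w\rangle=\frac1M\sum_aw_a$ and $\|w\|=\langle|w|^2\rangle^{1/2}$. Products, inequalities and functions of such vectors are taken entrywise. Let $h_i,u_i,r_i$ be the $i$th rows of $\I,\U,R$. Then $d_I(i,j)=\|h_i-h_j\|$, $d_W(i,j)=\|u_i-u_j\|$, and the equilibrium equation reads
\begin{equation}\label{row}
r_i=C\,s(h_i+r_i),\qquad Cw=\frac gN\sum_j\langle u_jw\rangle\,u_j .
\end{equation}
All neurons solve the same equation, each with its own parameter $h_i$.

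The operators $C$ and $W$ have the same norm and $s'\le\frac14$, so $4d_W\le d_I+\|W\|\,d_W$. In the weakly connected regime $\|W\|<4$ of \cite{GFB}, the two distances are therefore comparable. Beyond that regime, (\ref{row}) can have several solutions for one value of $h_i$.

The linearization of (\ref{row}) is $L_iw=C\big(s'(h_i+r_i)\,w\big)$. It has positive entries. Let $\rho_i$ be its Perron eigenvalue, and call $\lambda_i=1-\rho_i$ the \emph{margin} of neuron $i$. The susceptibility $1/\lambda_i$ measures how much the plasticity of its own synapses amplifies a change in its input.

\begin{thm}\label{susc}
At a stable equilibrium all margins are positive, and
\[
\frac1N\sum_{i=1}^N\frac1{\lambda_i}\le K .
\]
\end{thm}
\begin{proof}See appendix \ref{A2}.\end{proof}

\noindent A single neuron can be close to a bifurcation. Many such neurons would change the operator $C$ together and destabilize the network.

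\section{Topological structure of stable equilibria}\label{topo}
\subsection{Learning preserves dimension}
\begin{thm}\label{dim}
Every sequence of stable equilibria with input space $X$ has a learned space. For any such space $Y$:
\begin{enumerate}
\item each fiber of $\pi:Y\to X$ has at most $K$ points;
\item $Y$ is a countable union of compact sets on each of which $\pi$ is bi-Lipschitz.
\end{enumerate}
In particular, $X$ and $Y$ have the same Hausdorff dimension and the same topological dimension.
\end{thm}
\begin{proof}See appendices \ref{A3} and \ref{A4}.\end{proof}

\noindent Stability cannot be omitted. Appendix \ref{A9} gives equilibria with no input at all whose learned space is a circle.

\subsection{A learned manifold covers the input manifold}
A finite-to-one map between manifolds may still fold or branch. Every closed orientable surface is a branched cover of the sphere, for example. The next theorem excludes both behaviors.

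\begin{thm}\label{cover}
In the setting of theorem \ref{dim}, suppose that $X$ and $Y$ are closed connected topological manifolds of positive dimension. Suppose also that either
\begin{itemize}
\item[(a)] $Y$ is evenly populated, or
\item[(b)] the excitation $e$ is constant on $Y$.
\end{itemize}
Then $\pi$ is a covering map with at most $K$ sheets.
\end{thm}
\begin{proof}See appendix \ref{A5}.\end{proof}

\subsection{Learning from rest}
The number of sheets depends on the history of the network. If the network starts from rest, there is only one.

\begin{thm}\label{rest}
Suppose $\I\ge0$. The solution of $\Sigma'$ starting from $\V=0$, $W=0$ converges to a stable equilibrium. For each $\xi\in(0,1)$, one can discard at most $\xi N$ neurons so that all remaining pairs satisfy
\[
c\,d_I(i,j)\le d_W(i,j)\le K\xi^{-2}\,d_I(i,j).
\]
If a sequence of these equilibria satisfies the hypotheses of theorem \ref{cover}(a), then $\pi$ is a homeomorphism.
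\end{thm}
\begin{proof}See appendix \ref{A6}.\end{proof}

\section{Encoding a prescribed covering}\label{real}
\subsection{The averaged system}
Let $\varpi:\hO\to\Omega$ be a finite connected covering, and let $\hd$ be the distance of the lifted Riemannian metric. Equidistributed labels $y_i,z_a$ always have lifts $\hat y_i,\hat z_a$ that are equidistributed in $\hO$. Indeed, the empirical measures of independent uniform lifts converge in probability to the normalized volume. We fix such lifts. The inputs (\ref{inputs}) carry no information about them.

\begin{thm}\label{exist}
There are parameters $\phi,g$ and a tuning curve $f(x)=Ae^{-(x/\sigma)^p}$, depending only on the covering, with the following property. For all large $k$, the system $\Sigma'$ with inputs (\ref{inputs}) has an exponentially stable equilibrium $(\V^*,W^*)$ whose rates satisfy
\[
\U_{ia}\ge0.9\ \text{ if }\ \hd(\hat y_i,\hat z_a)\le\sigma/2,\qquad
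\U_{ia}\le0.1\ \text{ if }\ \hd(\hat y_i,\hat z_a)\ge2\sigma .
\]
The learned space is $\hO$, with a metric inducing its usual topology. It is evenly populated, and $\pi=\varpi$. If the isometries of $\hO$ that descend to isometries of $\Omega$ act transitively, then $e$ is constant.
\end{thm}
\begin{proof}See appendix \ref{A7}.\end{proof}

Say that a closed connected manifold is \emph{learnable from} $\Omega$ if it is homeomorphic to an evenly populated learned space of stable equilibria with inputs (\ref{inputs}), for some $\phi$, $g$ and $f$. Theorems \ref{cover} and \ref{exist} give the classification.

\begin{cor}\label{cor}
A closed connected manifold is learnable from $\Omega$ if and only if it is homeomorphic to a finite covering space of $\Omega$. The projection $\pi$ is a homeomorphism in all these cases if and only if the fundamental group of $\Omega$ has no proper subgroup of finite index.
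\end{cor}

\subsection{The unaveraged system}
\cite{GFB} justify averaging under weak connectivity, so we must check that the extra sheets are not an artifact of $\Sigma'$. They persist in $\Sigma$ when the stimulus moves by small steps. Order the inputs so that $\hd(\hat z_a,\hat z_{a+1})\le\Delta$ for all $a$ modulo $M$. This is possible for any $\Delta>0$ once $k$ is large. Indeed, the graph joining labels at distance at most $\Delta/3$ is then connected, and the cube of a connected graph on at least three vertices has a Hamiltonian cycle \cite{Sek}.

Let $a(t)$ be the index of the input presented at time $t$. For a solution of $\Sigma$, put
\[
\mathcal E(t)=\max_i|V_i(t)-\V^*_{i\,a(t)}|+N\max_{i,j}|W_{ij}(t)-W^*_{ij}| .
\]

\begin{thm}\label{unav}
In the setting of theorem \ref{exist}, suppose $T/M\ge1$. There are $c',K'>0$, depending only on the covering, such that if $\theta=\mathcal E(0)+\Delta+\eps\mu T\le c'$, then $\mathcal E(t)\le K'\theta$ for all $t\ge0$.
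\end{thm}
\begin{proof}See appendix \ref{A8}.\end{proof}

\noindent The network therefore lifts paths. While the stimulus travels in $\Omega$, the bump of activity follows the lifted path in $\hO$, and this activity maintains the weights that produce it.

\subsection{Examples}
High-contrast patches of natural images concentrate near a Klein bottle \cite{CISZ}. With inputs on a Klein bottle, a stable network can encode a torus. The Betti numbers $(1,2,1)$, by which \cite{GFB} recognize a torus in the weights, thus do not imply that the inputs were toroidal.

If the stimuli are the attitudes of a rigid body, then $\Omega=SO(3)$, and the learnable manifolds are exactly $SO(3)$ and $S^3$. In the network encoding $S^3$, one full turn of the body restores the stimulus but moves the activity to a disjoint set of neurons. A second turn brings it back. Here $e$ is constant, so the logarithmic dissimilarity of \cite{GFB} also yields $S^3$.

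From the sphere $S^2$ only a sphere is learnable. From an orientable surface of genus two, every orientable surface of genus at least two is learnable.

\section{Discussion}\label{disc}
We have shown that stable Hebbian weights are faithful to the dimension of the inputs. For evenly populated closed manifolds, they are faithful to the topology up to a finite covering, and every such covering occurs. The reason for the ambiguity is that Hebb's rule links neurons that fire together. A network that responds to each stimulus on one sheet at a time receives no signal that two sheets represent the same stimuli. It then keeps track of the homotopy class of the stimulus path, modulo a subgroup of finite index.

The results have several limits. The coverings of theorem \ref{exist} attract an open set of initial conditions, but theorem \ref{rest} shows that they do not grow from rest. Their construction uses a large exponent $p$, and we do not know which coverings occur for Gaussian tuning, $p=2$. The results of section \ref{topo} do apply to Gaussian tuning, but they concern the averaged system. Theorem \ref{cover} assumes that $Y$ is a manifold, whereas theorem \ref{dim} does not. Finally, we use positivity throughout. Whether a covariance rule, which produces weights of both signs, can stably encode a branched covering is left open.

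\section{Appendix}
\subsection{Proof of lemma \ref{crit}}\label{A1}
Let $(\delta\V,J)$ be a perturbation of the equilibrium, and put $Z=S'\delta\V$, where $S'=(s'(\V_{ia}))$ acts entrywise. The antisymmetric part of $J$ decays autonomously at rate $\eps\mu$, so we may take $J$ symmetric. The linearized system is then
\[
\dot Z=-\tfrac12S'\,\nabla_ZQ,\qquad \dot J=-\tfrac\eps M\nabla_JQ,
\]
where, with the Frobenius inner product,
\[
Q(Z,J)=\sum_{i,a}\frac{Z_{ia}^2}{S'_{ia}}-(Z,WZ)_F-(J,Z\U^\top+\U Z^\top)_F+\frac{\mu M}2\|J\|_F^2 .
\]
This is the gradient flow of $Q$ for a constant positive definite metric. Hence it is stable exactly when $Q\ge0$, and exponentially stable when $Q$ is positive definite. Minimizing over $J$ gives
\begin{equation}\label{Q}
\sum_{i,a}\frac{Z_{ia}^2}{S'_{ia}}-(Z,\mathcal LZ)_F,\qquad
\mathcal LZ=\frac g{NM}\big(Z\U^\top\U+\U Z^\top\U+\U\U^\top Z\big).
\end{equation}
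Now $\Phi'(R)=\mathcal LS'$ is similar to the symmetric operator $\sqrt{S'}\mathcal L\sqrt{S'}$. The latter has positive entries, so its largest eigenvalue is its spectral radius. The lemma follows.

\subsection{Proof of theorem \ref{susc}}\label{A2}
We begin with estimates that are used throughout. Since $0\le r_i\le g$, all potentials lie in a fixed interval, on which $s,s'\ge c$. Therefore $(Cw)_a=\frac1M\sum_bC_{ab}w_b$ with a kernel $c\le C_{ab}\le g$. In particular $\|Cw\|_\infty\le g\langle|w|\rangle$. Writing $v_i=h_i+r_i$, we get for every pair $i,j$
\begin{equation}\label{basic}
\|r_i-r_j\|_\infty\le g\,d_W,\qquad \|v_i-v_j\|+d_I\le Kd_W,\qquad d_W\le d_I+\|r_i-r_j\| .
\end{equation}

For real $h,r$ with $\|h\|_\infty\le A$ and $-2\le r\le g+2$, let $L_{h,r}w=C(s'(h+r)w)$. Its kernel lies in $[\kappa,g]$ for a constant $0<\kappa\le\min(1,g)$. Let $\rho$ be its Perron eigenvalue and $\psi>0$ the eigenvector with $\langle\psi\rangle=1$. The eigenvalue equation gives
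\[
\kappa\le\rho\le g,\qquad \kappa/g\le\psi\le g/\kappa .
\]
The norm $\|w\|_\psi=\|w/\psi\|_\infty$ is thus uniformly equivalent to $\|w\|_\infty$, and $L_{h,r}$ has operator norm $\rho$ in it. Recall also that $L_{h,r}w\le\alpha w$ for some $w>0$ implies $\rho\le\alpha$.

Let $\psi_i$ be the Perron vector of $L_i$. Take numbers $\alpha_i\ge0$, and let $Z$ have rows $\alpha_is'(v_i)\psi_i$. By stability, (\ref{Q}) is nonnegative. The first term of $\mathcal L$ applies $C$ to each row of $Z$. The second contributes a nonnegative amount to $(Z,\mathcal LZ)_F$, because $Z\geq0$. Dropping it and dividing by $NM$, we obtain
\[
\frac1N\sum_i\alpha_i^2\lambda_i\,\langle s'(v_i)\psi_i^2\rangle\ \ge\ \frac{g}{(NM)^2}\|\U^\top Z\|_F^2\ \ge\ c\Big(\frac1N\sum_i\alpha_i\Big)^2 .
\]
The last step holds because each of the $M^2$ entries of $\U^\top Z$ is at least $c\sum_i\alpha_i$. Taking a single nonzero $\alpha_i$ shows that $\lambda_i>0$. Taking $\alpha_i=1/\lambda_i$ for all $i$ proves the theorem.

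We record two further inequalities for pairs of neurons at a stable equilibrium:
\begin{equation}\label{two}
|\lambda_i-\lambda_j|\le Kd_W,\qquad \lambda_i\,d_W\le K\big(d_I+d_W^2\big).
\end{equation}
The first follows from $L_j\psi_i\le(\rho_i+Kd_W)\psi_i$ and symmetry. For the second, Taylor's formula and (\ref{basic}) give
\[
\|(r_j-r_i)-L_i(r_j-r_i)\|_\infty\le K(d_I+d_W^2).
\]
Hence $\lambda_i\|r_j-r_i\|_{\psi_i}\le K(d_I+d_W^2)$, and we conclude by (\ref{basic}).

\subsection{Reduction to one analytic equation}\label{A3}
We add to (\ref{row}) a uniform feedback with a scalar parameter $m$:
\begin{equation}\label{aux}
r=C\,s(h+r)+\tau\one,\qquad \tau=\kappa\,(m-\langle r\rangle).
\end{equation}
Put $\gamma=\kappa^2/(4g)$. A real solution $(h^0,r^0,m^0)$ is \emph{admissible} if $\|h^0\|_\infty\le A$, $|\tau|\le1$, and the Perron eigenvalue of $L_{h^0,r^0}$ is at most $1+\gamma$. Such a solution satisfies
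\begin{equation}\label{mbound}
-1\le r^0\le g+1,\qquad |m^0|\le g+1+1/\kappa .
\end{equation}
Each neuron of a stable equilibrium gives an admissible solution $(h_i,r_i,m_i)$, with $m_i=\langle r_i\rangle$ and $\tau=0$.

\begin{lem}\label{red}
There are $\delta,\eta,c_0>0$, depending only on $\phi,g,A$, such that the following holds at every admissible solution. Let $h$ be real with $\|h\|_\infty\le A$ and $\|h-h^0\|\le\delta$, and let $m$ be complex with $|m-m^0|<\delta$. Then (\ref{aux}) has exactly one solution $r(m,h),\tau(m,h)$ with $\|r-r^0\|_\infty\le\eta$. Moreover:
\begin{itemize}
\item[(i)] $r$ and $\tau$ are holomorphic in $m$ and real for real $m$. They are $K$-Lipschitz in $(m,h)$, with the norms $\|\cdot\|$ for $h$ and $\|\cdot\|_\infty$ for $r$.
\item[(ii)] $\partial_mr\ge\kappa\one$ for real $m$.
\item[(iii)] $\max_{|m-m^0|\le\delta/2}|\tau(m,h^0)|\ge c_0$.
\end{itemize}
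\end{lem}

\begin{proof}
The derivative in $r$ of the right side of (\ref{aux}) is $\tilde L_{h,r}w=L_{h,r}w-\kappa\langle w\rangle\one$. At $(h^0,r^0)$ it has a nonnegative kernel, and
\[
\tilde L\psi=\rho\psi-\kappa\one\le(\rho-\kappa^2/g)\psi\le(1-3\gamma)\psi .
\]
The function $s$ is holomorphic near the strip $|\mathrm{Im}\,v|\le1$, with $s'$ and $s''$ bounded on it. On the complex ball $\|r-r^0\|_\infty\le\eta\le1$, the derivative therefore changes by at most $K(\eta+\delta)$. For small $\eta$ and $\delta$, the right side of (\ref{aux}) is $(1-2\gamma)$-Lipschitz on this ball in the norm $\|\cdot\|_\psi$. It moves $r^0$ by at most $K\delta$. After decreasing $\delta$, it preserves a $\psi$-ball about $r^0$ contained in $\{\|r-r^0\|_\infty\le\eta/2\}$. The contraction principle gives existence, uniqueness and (i).

Differentiating (\ref{aux}) gives
\begin{equation}\label{diff}
\partial_mr=\tilde L\,\partial_mr+\kappa\one=L\,\partial_mr+(\partial_m\tau)\one .
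\end{equation}
For real $m$, the operator $\tilde L$ is a contraction with nonnegative kernel. Its Neumann series gives (ii).

Suppose that (iii) fails for every $c_0$. Then there is a sequence of admissible solutions, possibly in different networks, along which the maximum in (iii) tends to zero. Call such a sequence \emph{flat}. The functions $\zeta\mapsto\tau(m^0+\zeta,h^0)$ are uniformly bounded on $|\zeta|<\delta$. By Vitali's theorem they tend to zero locally uniformly there. So $\tau$ and $\partial_m\tau$ tend to zero at $m^1=m^0+\delta/2$. At that point, (\ref{diff}) and (ii) give
\[
L\,\partial_mr\le\big(1+|\partial_m\tau|/\kappa\big)\,\partial_mr .
\]
Hence $(h^0,r(m^1,h^0),m^1)$ is eventually admissible. By uniqueness, its function $\tau$ agrees with the old one near $m^1$, and therefore on $|m-m^1|<\delta/2$. By Vitali's theorem again, the new sequence is flat. We can thus increase $m^0$ by $\delta/2$ any finite number of times, which contradicts (\ref{mbound}).
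\end{proof}

\subsection{Proof of theorem \ref{dim}}\label{A4}
\emph{Compactness.} The operator $C$ is positive semidefinite with trace at most $g$. So at most $g/\xi$ of its eigenvalues exceed a given $\xi>0$. The vectors $r_i=Cu_i$ therefore lie within $\xi$ of a ball of radius $g$ in a subspace of dimension at most $g/\xi$. By (\ref{basic}), the neurons split into at most $K_\xi$ classes, with $K_\xi$ independent of $k$, within each of which
\begin{equation}\label{classes}
d_W\le d_I+3\xi .
\end{equation}
The pseudometrics $d_W\le 1$ are thus uniformly totally bounded. Gromov's compactness theorem \cite[Theorem 7.4.15]{BBI} gives a convergent subsequence.

\emph{A local model.} Let $Y$ be any learned space. By (\ref{basic}) and (\ref{two}), we may assume that $m_i$ and $\lambda_i$ converge to Lipschitz functions $m$ and $\lambda$ on $Y$. Fix $y_0\in Y$, choose neurons $i_k$ with $q_ki_k\to y_0$, and apply lemma \ref{red} at $i_k$. By (\ref{basic}), there is a constant $\delta_1>0$ such that every neuron $j$ with $d_W(i_k,j)\le2\delta_1$ satisfies
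\[
\|r_j-r_{i_k}\|_\infty\le\min(\eta,\delta/2),\quad d_I(i_k,j)\le\delta/2,\quad |\tau(\cdot,h_j)-\tau(\cdot,h_{i_k})|\le c_0/2 .
\]
For these neurons, uniqueness gives $r_j=r(m_j,h_j)$ and $\tau(m_j,h_j)=0$.

By Montel's theorem and a diagonal argument, a subsequence of the functions $\tau(m,h_j)$ converges, as $\iota_kj\to x$, to a function $\tau(m,x)$. It is defined for $|m-m(y_0)|<\delta$ and $d_X(x,\pi y_0)<\delta$. It is bounded by $K$, holomorphic in $m$, real for real $m$, and $K$-Lipschitz in $x$. For $y,y'$ in $B=B(y_0,\delta_1)$, we obtain
\begin{equation}\label{local}
\tau(m(y),\pi y)=0,\qquad d_Y(y,y')\le K\big(d_X(\pi y,\pi y')+|m(y)-m(y')|\big).
\end{equation}
The disc $|m-m(y_0)|\le\delta/2$ contains $m(y)$, and $|\tau(\cdot,\pi y)|$ has maximum at least $c_0/2$ on it. By Jensen's inequality for holomorphic functions, the number of zeros in this disc, counted with multiplicity, is at most a constant $l_0$.

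\emph{Fibers.} By (\ref{local}), each ball of radius $\delta_1$ contains at most $l_0$ points of a fiber. Take $\xi=\delta_1/4$ in (\ref{classes}). A $\delta_1$-separated subset of a fiber then has at most $K_\xi$ points. So each fiber has at most $K_\xi l_0$ points.

\emph{Bi-Lipschitz pieces.} For $1\le l\le l_0$, let $B_l$ be the set of $y\in B$ for which $m(y)$ is a zero of $\tau(\cdot,\pi y)$ of order exactly $l$. Put $F=\partial_m^{l-1}\tau$. By Cauchy's estimates, $F$ and $\partial_mF$ are locally Lipschitz in both variables. At the points $(m(y),\pi y)$ with $y\in B_l$, we have $F=0$ and $\partial_mF\ne0$. So each point of $B_l$ has a neighborhood in $B_l$ on which, for some $\alpha,\alpha'>0$,
\begin{align*}
\alpha\,|m(y)-m(y')|&\le|F(m(y),\pi y)-F(m(y'),\pi y)|\\
&=|F(m(y'),\pi y')-F(m(y'),\pi y)|\le\alpha' d_X(\pi y,\pi y').
\end{align*}
By (\ref{local}), $\pi$ is bi-Lipschitz on this neighborhood, hence on its closure in $Y$. Countably many such closures cover $Y$, and their images cover $X$. For both Hausdorff and topological dimension, the dimension of a countable union of compact sets is the supremum of their dimensions \cite[Chapter III]{HW}. This proves the theorem.

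\subsection{Proof of theorem \ref{cover}}\label{A5}
By theorem \ref{dim}, $X$ and $Y$ have the same dimension $n$, and the fibers have at most $K$ points. It suffices to show that $\pi$ is locally injective. It is then a local homeomorphism by invariance of domain, and a covering by compactness.

\emph{Case (b).} Let $d_W(i,j)\le2\delta_1$, and apply lemma \ref{red} at $i$. By (ii), the function $m\mapsto\langle s(h_i+r(m,h_i))^2\rangle$ has derivative at least $c$. Its value at $m_i$ is $e_i$. By (i), its value at $m_j$ is within $Kd_I$ of $e_j$. Thus $|m_i-m_j|\le K(d_I+|e_i-e_j|)$. If $e$ is constant, this and (\ref{local}) give local injectivity.

\emph{Case (a), step 1: the singular set is small.} Let $\Gamma=\{y:\lambda(y)=0\}$. Passing to the limit in (\ref{two}) gives
\[
\lambda(y)\,d_Y(y,y')\le K\big(d_X(\pi y,\pi y')+d_Y(y,y')^2\big).
\]
So $\pi$ is locally injective on $Y\setminus\Gamma$, and is a local homeomorphism there.

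Theorem \ref{susc} gives $\int(\lambda+\xi)^{-1}d\nu\le K$ for every $\xi>0$. Hence $1/\lambda$ is integrable and $\nu(\Gamma)=0$. On the $\xi$-neighborhood $\Gamma_\xi$ of $\Gamma$ we have $\lambda\le K\xi$, so
\[
\nu(\Gamma_\xi)\le K\xi\int_{\Gamma_\xi}\frac{d\nu}\lambda=o(\xi).
\]
Since $Y$ is evenly populated, a maximal $2\xi$-separated subset of $\Gamma$ has $o(\xi^{1-n})$ points. Therefore the $(n-1)$-dimensional Hausdorff measure of $\Gamma$ is zero. The same holds for the compact set $E=\pi(\Gamma)$ and, by the second part of theorem \ref{dim}, for $E'=\pi^{-1}(E)$.

A set of zero $(n-1)$-dimensional Hausdorff measure has topological dimension at most $n-2$. A closed set of such dimension in an $n$-manifold is nowhere dense and disconnects no connected open set \cite[Chapters VII and IV]{HW}. These facts apply to $E$ and $E'$.

\emph{Step 2: there is no branching.} Fix $y_0\in Y$. Its fiber is finite, so for all small $\xi<\delta_1$ the compact set $\pi(\{y:d_Y(y,y_0)=\xi\})$ omits $\pi y_0$. Let $D$ be a connected open neighborhood of $\pi y_0$ that avoids this set, and let $O$ be the component of $\pi^{-1}(D)$ containing $y_0$. Then $O$ is open, $O\subset B(y_0,\xi)$, and $\pi:O\to D$ is proper. By step 1,
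\[
\pi:O\setminus E'\to D\setminus E
\]
is a proper local homeomorphism between connected manifolds, and hence a finite covering.

By (\ref{local}), the continuous real function $m$ is injective on each fiber of this covering. The points at which $m$ is least in their fiber therefore form a nonempty open and closed subset of $O\setminus E'$. So the covering has one sheet.

The image $\pi(O)$ is closed and dense in $D$, so it equals $D$. Since $y_0$ was arbitrary and $\xi$ can be arbitrarily small, $\pi$ is an open map. Suppose that two distinct points of $O$ had the same image. Disjoint neighborhoods of them in $O$ would have images meeting in a nonempty open set. That set contains a point outside $E$, which would have two preimages in $O\setminus E'$. This is impossible, so $\pi$ is injective on $O$.

\subsection{Proof of theorem \ref{rest}}\label{A6}
On the invariant convex set $W\ge0$, the Jacobian of $\Sigma'$ has nonnegative off-diagonal entries, so the flow preserves the entrywise order (Kamke's theorem, see \cite{HS}). The vector field is nonnegative at the origin, and all equilibria are nonnegative. The solution from the origin is therefore nondecreasing and stays below every equilibrium. Being bounded, it converges to the least equilibrium.

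The corresponding $R>0$ is the least fixed point of $\Phi$, and is the limit of the iterates of $\Phi$ from $0$. Consequently
\begin{equation}\label{least}
R'\ge0\ \text{ and }\ \Phi(R')\le R'\quad\Longrightarrow\quad R\le R' .
\end{equation}
If $\Phi'(R)$ had Perron eigenvalue greater than $1$, with eigenvector $\Psi>0$, then $R'=R-\alpha\Psi$ would violate (\ref{least}) for small $\alpha>0$. By lemma \ref{crit}, the equilibrium is stable.

Fix $i,j$ and put $\underline\lambda=\min(\lambda_i,\lambda_j)$. For $\tilde r=r_j+\alpha\psi_j$ with $\alpha\geq0$, Taylor's formula gives a constant $K_1$ such that
\[
C\,s(h_i+\tilde r)\le\tilde r+\big(K_1(\alpha^2+d_I)-\alpha\underline\lambda\big)\psi_j .
\]
Suppose $d_I\le\underline\lambda^2/(4K_1^2)$, and take $\alpha=2K_1d_I/\underline\lambda$. The right side is then at most $\tilde r$. Let $R'$ be $R$ with its $i$th row replaced by $\min(r_i,\tilde r)$. By monotonicity, $\Phi(R')\le R$, and the $i$th row of $\Phi(R')$ is at most $C\,s(h_i+\tilde r)\le\tilde r$. So (\ref{least}) applies and gives $r_i\le r_j+\alpha\psi_j$.

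Exchanging $i$ and $j$ and using (\ref{basic}), we get $d_W\le Kd_I/\underline\lambda$. When $d_I>\underline\lambda^2/(4K_1^2)$ we use $d_W\le1$ instead. In both cases
\[
\min(\lambda_i,\lambda_j)^2\,d_W(i,j)\le Kd_I(i,j).
\]
By theorem \ref{susc}, at most $\xi N$ neurons have $\lambda_i<\xi/K$. Together with (\ref{basic}), this proves the stated bounds. In the setting of theorem \ref{cover}(a), the last inequality shows that the fiber over any point outside $E$ is a single point. So the covering has one sheet.

\subsection{Proof of theorem \ref{exist}}\label{A7}
\emph{Parameters.} Let $\nu_k$ and $\nu'_k$ be the empirical measures of the $\hat y_i$ and $\hat z_a$. Let $\nu_\infty=\nu'_\infty$ be the normalized volume of $\hO$. Choose $\sigma$ smaller than a quarter of the injectivity radius of $\Omega$. Distinct points of a fiber of $\varpi$ are then more than $8\sigma$ apart. Let $2\beta$ be the least volume of a ball of radius $\sigma/24$ in $\hO$. Set
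\[
g=24\Lambda/\beta^2,\qquad \phi=g+3\Lambda,\qquad A=\phi-2\Lambda,
\]
with $\Lambda\ge1$ so large that $ge^{2-\Lambda}\le1/16$. Choose $0<\ell<\sigma/4$ so that every shell $\{z:|\hd(y,z)-\sigma|\le3\ell\}$ has volume at most $1/(32g)$. Finally, choose $p\geq2$ so that $f(\sigma-\ell)\ge A-1$ and $f(\sigma+\ell)\le1$. Define
\[
\omega(y,z)=e^{2-\Lambda}+\mathbf 1_{\{|\hd(y,z)-\sigma|\le2\ell\}} .
\]
Weak convergence is uniform over uniformly Lipschitz test functions. So for all large $k$, including $k=\infty$, the measures $\nu_k$ and $\nu'_k$ give mass at least $\beta$ to every ball of radius $\sigma/12$, and
\begin{equation}\label{omega}
\sup_z\int\omega(y,z)\,d\nu_k(y)\le\frac1{8g},\qquad \sup_y\int\omega(y,z)\,d\nu'_k(z)\le\frac1{8g}.
\end{equation}

\emph{An invariant set.} Put $I(y,z)=f(d(\varpi y,\varpi z))$. Let $\mathcal K$ be the set of continuous functions $R:\hO^2\to[0,g]$ such that $R\ge3\Lambda$ where $\hd\le\sigma$, and $R\le\Lambda$ where $\hd\ge6\sigma$. It is nonempty, closed and convex. For $R\in\mathcal K$, the function $V=I+R$ satisfies
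\begin{equation}\label{sat}
V\ge\phi+\Lambda-1\ \text{ where }\hd\le\sigma-\ell,\qquad V\le\phi-\Lambda+1\ \text{ where }\hd\ge\sigma+\ell .
\end{equation}
The first bound follows from $I\ge A-1$ and $R\ge3\Lambda$. For the second, if $d(\varpi y,\varpi z)\ge\sigma+\ell$, then $V\le1+g$. Otherwise some lift of $\varpi z$ other than $z$ lies within $2\sigma$ of $y$. Then $\hd(y,z)\ge6\sigma$ and $V\le A+\Lambda$.

With $U=s(V)$, define
\[
\Phi_k(R)(y,z)=g\iint U(y,z')\,U(y',z')\,U(y',z)\,d\nu_k(y')\,d\nu'_k(z').
\]
This is continuous, with values in $[0,g]$. If $\hd(y,z)\le\sigma$, restrict $z'$ and $y'$ to balls of radius $\sigma/12$ about the first and second trisection points of a shortest path from $y$ to $z$. The three distances involved are at most $\sigma/2$, so $\Phi_k(R)(y,z)\ge g\beta^2/8=3\Lambda$. If $\hd(y,z)\ge6\sigma$, one of the three distances is always at least $2\sigma$, so $\Phi_k(R)(y,z)\le ge^{1-\Lambda}\le\Lambda$. Thus $\Phi_k$ maps $\mathcal K$ into itself.

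\emph{Existence and stability.} Since $s'(v)\le e^{-|v-\phi|}$, (\ref{sat}) shows that
\begin{equation}\label{slope}
s'(v)\le\omega(y,z)\quad\text{whenever }|v-V(y,z)|\le1 .
\end{equation}
By (\ref{omega}), each of the three terms of the derivative of $\Phi_k$ has operator norm at most $1/8$ for the supremum norm. So $\Phi_k$ is a $3/8$-contraction of $\mathcal K$. Let $R_k$ be its fixed point, and let $V_k,U_k$ be the corresponding functions. The matrix $R_k(\hat y_i,\hat z_a)$ is a fixed point of (\ref{Phi}), at which the same estimate bounds the spectral radius of $\Phi'$ by $3/8$. Lemma \ref{crit} gives exponential stability. The bounds on the rates follow from (\ref{sat}), since $e^{1-\Lambda}<0.1$.

\emph{Regularity.} If $\hd(y,y')\le\ell$, then (\ref{sat}) gives
\[
|U_k(y,z)-U_k(y',z)|\le\omega(y,z)\,|V_k(y,z)-V_k(y',z)| .
\]
By (\ref{omega}) and the fixed point equation,
\[
\|R_k(y,\cdot)-R_k(y',\cdot)\|_\infty\le\tfrac18\|V_k(y,\cdot)-V_k(y',\cdot)\|_\infty .
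\]
Hence $V_k$ is $\frac87\mathrm{Lip}(f)$-Lipschitz in its first variable. The same argument applies to the second variable.

\emph{The learned space.} By contraction and equicontinuity,
\[
\|R_k-R_\infty\|_\infty\le\tfrac85\|\Phi_k(R_\infty)-\Phi_\infty(R_\infty)\|_\infty\to0 .
\]
With $q_ki=\hat y_i$, the distances $d_W$ therefore converge uniformly to
\[
d_Y(y,y')=\|U_\infty(y,\cdot)-U_\infty(y',\cdot)\|_{L^2}.
\]
Suppose $d_Y(y,y')=0$. Then the rows of $U_\infty$ at $y$ and $y'$ agree. So do those of $V_\infty$ and $R_\infty$, and hence those of $I$. This forces $\varpi y=\varpi y'$. If $y\ne y'$, then (\ref{sat}) gives $U_\infty(y,y)>\frac12>U_\infty(y',y)$, a contradiction.

So $d_Y$ is a metric, and it is bounded by a multiple of $\hd$. It therefore induces the topology of the compact manifold $\hO$, which is evenly populated by $\nu=\nu_\infty$. Since $\iota_ki=y_i=\varpi\hat y_i$, we have $\pi=\varpi$. Finally, by uniqueness, $R_\infty$ is invariant under the isometries that descend to $\Omega$. If these act transitively, $e(y)=\|U_\infty(y,\cdot)\|_{L^2}^2$ is constant.

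\subsection{Proof of theorem \ref{unav}}\label{A8}
Here $K'$ denotes constants that depend only on the covering. Let $V^*(t)$ be column $a(t)$ of $\V^*$, and put $u=S(V)$ and $u^*=S(V^*)$. Let $\mathcal E_1$ and $\mathcal E_2$ be the suprema of the two terms of $\mathcal E$ over an interval $[0,t_1]$. Assume for now that $\mathcal E_1\le1$. Then (\ref{slope}) gives
\[
|u_i-u_i^*|\le\omega_i(t)\,\mathcal E_1,\qquad \omega_i(t)=\omega(\hat y_i,\hat z_{a(t)}).
\]
By (\ref{omega}), the mean of $\omega_i(t)$ over $i$, and its mean over a period, are both at most $1/(8g)$.

Between changes of input,
\[
\frac d{dt}(V-V^*)=-(V-V^*)+W^*(u-u^*)+(W-W^*)u .
\]
Since $0\le W^*_{ij}\le g/N$, the last two terms together are bounded by $\mathcal E_1/8+\mathcal E_2$. By the Lipschitz bound on $V_k$, the jumps of $V^*$ are at most $K'\Delta$. They occur at least one time unit apart. Variation of constants gives
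\begin{equation}\label{e1}
\mathcal E_1\le\mathcal E(0)+\mathcal E_1/8+\mathcal E_2+K'\Delta .
\end{equation}

For the weights, $J=N(W-W^*)$ satisfies
\[
\dot J_{ij}=\eps\mu\Big(-J_{ij}+g(u_iu_j-u_i^*u_j^*)+(g\,u_i^*u_j^*-NW^*_{ij})\Big).
\]
The last bracket is $T$-periodic with mean zero. The middle term is bounded by $g(\omega_i+\omega_j)\mathcal E_1$, a periodic function with mean at most $\mathcal E_1/4$. For any $T$-periodic function $\chi$ with mean zero, integration by parts gives
\[
\Big|\int_0^t\eps\mu\,e^{-\eps\mu(t-t')}\chi(t')\,dt'\Big|\le2\eps\mu T\,\|\chi\|_\infty .
\]
Therefore $\mathcal E_2\le\mathcal E(0)+\mathcal E_1/4+K'\eps\mu T$. Together with (\ref{e1}), this yields $\mathcal E_1+\mathcal E_2\le K'\theta$.

Choose $c'$ so that this bound, the initial error and the jumps are all at most $1/4$. The error in the potentials is continuous between jumps, and is at most $1/4$ as long as it has not exceeded $1$. So it never reaches $1$, and the estimate holds for every $t_1$.

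\subsection{Unstable equilibria can create dimension}\label{A9}
Take $\I=0$, $g=512$, $\phi=64$, and $N=M$ divisible by $4$. Label neurons and inputs by the angles $\vartheta_i=2\pi i/N$, and let $*$ be normalized convolution on this cycle. Let $\mathcal O$ be the compact convex set of even functions $w$ that are nonincreasing on $[0,\pi]$ and satisfy
\[
w(\vartheta+\pi)=-w(\vartheta),\qquad |w|\le\tfrac12,\qquad w\ge\tfrac14\cos\ \text{ on }[-\tfrac\pi2,\tfrac\pi2].
\]
For $w\in\mathcal O$, the rates $\U_{ia}=\frac12+w(\vartheta_i-\vartheta_a)$ give an equilibrium exactly when
\[
w=\tfrac12\tanh(256\,w*w*w).
\]

The right side maps $\mathcal O$ into itself. Indeed, even functions that are nonincreasing on $[0,\pi]$ are closed under convolution, as one checks on indicators of centered arcs. Pairing $\vartheta'$ with $\pi-\vartheta'$ in the sum then shows that $(w*w)*(w-\frac14\cos)\ge0$ on $[-\frac\pi2,\frac\pi2]$. Since $\langle w\cos\rangle\ge\frac18$, it follows that $256\,w*w*w\ge\cos$ there. Finally, $\tanh x\ge x/2$ on $[0,1]$.

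Brouwer's theorem gives a fixed point for each $N$. These fixed points are uniformly Lipschitz, because $w$ has total variation at most $2$. Any limit of them has a nonzero first Fourier coefficient, so its translates are distinct. The learned space is therefore a circle, while $X$ is a point. By theorem \ref{dim}, these equilibria are unstable for all large $N$.

\end{document}
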